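# Linear Bandits beyond Realizability: A Computational Threshold at $d^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed linear contextual bandits in dimension $d$ where the model error at each arm is at most $\rho$ times that arm's suboptimality gap. Exhaustive search keeps the realizable rate for every $\rho<1$, but efficient algorithms have been known to keep it only for $\rho=O(d^{-1/2})$. We show that, for learning a policy with a fixed number of arms, the boundary lies at $d^{-1/4}$. For $\rho=O(d^{-1/4})$, a polynomial-time algorithm has simple regret $\tilde O(d^2/\sqrt T)$. For every $\rho<1$, the optimal rate $\tilde O(\sqrt{d/T})$ is attained in time $\exp(\tilde O(1+d\rho^4))$. For $\rho=d^{-\alpha}$ with $\alpha<1/4$, polynomial time gives the rate $T^{-2\alpha+o(1)}$. Lower bounds for statistical queries and low-degree polynomials match the threshold and both exponents. The upper bounds also hold online against adversarial contexts.

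## 1 Introduction

Linear models are the default choice for contextual decisions in recommendation, advertising and clinical trials, largely because they are cheap to fit. They are seldom exactly right, so it matters how wrong they can be before this advantage is lost.

Liu, Yin and Wang (2023) proposed a measure of error suited to optimization. A linear model is *$\rho$-gap-adjusted misspecified* ($\rho$-GAM) if its error at each action is at most $\rho$ times the action's gap. They proved $\tilde O(\sqrt T)$ regret for LinUCB when $\rho=O(1/(d\sqrt{\log T}))$, and conjectured that some algorithm keeps this rate for all $\rho<1$. Later work reached $\rho=O(d^{-1/2})$ for a fixed action set.

The level $d^{-1/2}$ is commonly regarded as the limit, but the examples behind this view need a huge number of actions. With $K$ arms per round, EXP4 over a net of parameters has regret $\tilde O(\sqrt{dKT})$ for every $\rho<1$, in time $\exp(\tilde O(d))$. The question is therefore computational:

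> How much computation does it take to learn from a $\rho$-misspecified linear model as quickly as from a correct one?

**Contributions.** We answer this question for the simple regret of a policy learned from bandit feedback. Fix $K$, let $\rho=d^{-\alpha}$, and let $T$ be any polynomial in $d$. Up to $\mathrm{poly}(d)$ factors in the regret, the answer is as follows.

| | $\alpha>1/4$ | $0<\alpha<1/4$ |
|---|---|---|
| Simple regret in polynomial time | $T^{-1/2}$ | $T^{-2\alpha\pm o(1)}$ |
| Time needed for the rate $T^{-1/2}$ | polynomial | $\exp(d^{1-4\alpha\pm o(1)})$ |

- Theorem 4 gives the polynomial-time algorithm. It keeps the square-root rate up to $\rho\asymp d^{-1/4}$.
- Theorem 6 gives the optimal rate, including its dependence on $d$, for every $\rho<1$ in time $\exp(\tilde O(1+d\rho^4))$.
- Theorem 8 gives matching lower bounds for the right-hand column. They are unconditional within the statistical query and low-degree models.

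For cumulative bandit regret, where exploration is also charged, our bounds do not meet. When $\alpha<1/4$, they place the exponent of $T$ between $1-2\alpha$ and $1/(1+2\alpha)$. These agree to first order in $\alpha$.

**Technical novelty.** The hard instances contain rare contexts where an apparently bad arm is the best one. Misspecification on the other contexts hides them from least squares. Our first algorithm weights each round by a polynomial in the *unknown* parameter that is large on such contexts, and controls all parameters at once through a log-determinant potential. Our second algorithm rests on a fourth-root inequality (Lemma 15). Guessing $m$ rounds produces a test that correlates with the regret as well as any linear function does, up to a factor of about $(d/m)^{1/4}$. The self-bounding argument then closes as soon as $m\gtrsim d\rho^4$.

## 2 Related Work

Under uniform misspecification $\epsilon$, Du et al. (2020) and Lattimore et al. (2020) showed that the error is amplified by about $\sqrt d$ unless very many samples are used. Zhang et al. (2023) related this factor to the minimum gap. These lower bounds hide one good action among many nearly orthogonal ones. With $K$ arms, Foster and Rakhlin (2020) gave an efficient algorithm whose regret contains the linear term $\epsilon\sqrt K\,T$.

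Gap-adjusted misspecification is due to Liu, Yin and Wang (2023). Liu et al. (2025) handled $\rho\le 1/(16\sqrt d)$ by phased elimination. Liu, Tajdini, Wagenmaker and Wei (2024) found a similar algorithm independently and gave a reduction to corruption-robust learning. These are the closest earlier results. Agnostic methods (Auer et al., 2002; Agarwal et al., 2014) need no reward model, but they enumerate policies or call a classification oracle. Efficient methods for Massart-type noise (Chen et al., 2020; Diakonikolas et al., 2024) compete with a benchmark weaker than the optimal policy.

Several of our tools are borrowed. The forecasting step is forecast hedging (Foster and Hart, 2021), implemented through an expected variational inequality as in Farina and Perdomo (2026). Our tests are a form of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). We also use accuracy levels (Chu et al., 2011), uncertainty weights (He et al., 2022), inverse gap weighting (Abe and Long, 1999), experts that guess a few labels (Ben-David et al., 2009), and Maurey's sampling argument. Lifting to polynomial features resembles tensor unfolding (Montanari and Richard, 2014). The lower bound follows the hidden-direction method of Diakonikolas, Kane and Stewart (2017).

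## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and its inner product is $\langle\cdot,\cdot\rangle$. The vector $[w]_s$ lists the monomials of degree at most $s$ in $w\in\mathbb R^d$. It has at most $(d+1)^s$ entries, and $\|[w]_s\|^2\le(1+\|w\|^2)^s$. The symbol $\tilde O$ hides polynomials in $\log(dKBT/(1-\rho))$, where $B$ is defined below. Time counts operations on real numbers, and $K,T\ge2$.

### 3.2 Problem Setup

In round $t$, an adversary who knows the past chooses features $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and hidden means $f_t\in[0,1]^K$. The learner sees the features, recommends an arm $b_t$, and pulls an arm $A_t$. It observes $y_t\in[0,1]$ with conditional mean $f_t(A_t)$. With $r_t(a)=\max_{a'}f_t(a')-f_t(a)$, define
$$
\bar R_T=\mathbb E\sum_{t=1}^T r_t(b_t),\qquad R_T=\mathbb E\sum_{t=1}^T r_t(A_t).
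$$
Here $R_T$ is the cumulative bandit regret and $\bar R_T$ is the regret of the recommendations, as in Avner et al. (2012). If all rewards are observed, the learner can play $b_t$, and $\bar R_T$ is its cumulative regret.

If the rounds are i.i.d., the learner outputs the policy that recommends as it would have in a uniformly random round. The expected suboptimality of this policy, its *simple regret*, equals $\bar R_T/T$.

**Definition 1 ($\rho$-GAM).** Let $0<\rho<1$. An instance is *weakly $\rho$-GAM* if, for some fixed $w_*$, the linear gaps $g_t(a)=\max_{a'}w_*^\top(x_{t,a'}-x_{t,a})$ satisfy
$$|g_t(a)-r_t(a)|\le\rho\, r_t(a)\qquad\text{for all }t,a.$$
It is *$\rho$-GAM* if $|w_*^\top x_{t,a}-f_t(a)|\le\rho\, r_t(a)$ for all $t,a$.

These are the two definitions of Liu, Yin and Wang (2023), applied in each round. The second preserves the maximum value and so implies the first. Our upper bounds assume only the first, and our hard instances satisfy the second.

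### 3.3 Assumptions

**Assumption 2.** The instance is weakly $\rho$-GAM with $\|x_{t,a}\|\le1$ and $\|w_*\|\le B$, where $B\ge1$. The learner knows $\rho$, $B$ and $T$.

### 3.4 Algorithms

We drop the index $t$ within a round. Both algorithms choose a *forecast* $p\in[0,1]^K$ and recommend its *leader* $b$, the first maximizer of $p$. Define
$$
\hat g_a=p_b-p_a,\qquad e_a=f(b)-f(a)-\hat g_a,\qquad u_a(w)=w^\top(x_b-x_a)-\hat g_a,\qquad r=r(b).
$$
Thus $e_a$ is the true error of the predicted gap, and $u_a(w)$ is its error according to $w$.

**Proposition 3 (Self-bounding property).** Let $\rho\le1/2$, write $u_a=u_a(w_*)$, and let $a^*$ be an optimal arm. Then
$$
|u_a-e_a|\le2\rho(\hat g_a+2r+|u_a|)\quad\text{for all }a,\qquad |u_{a^*}|\ge\hat g_{a^*}+r/2 .
$$

*Proof.* We have $u_a-e_a=(g(a)-r(a))-(g(b)-r)$, so $|u_a-e_a|\le\rho(r(a)+r)$. Also $r(a)=r+\hat g_a+e_a\le r+\hat g_a+|u_a|+|u_a-e_a|$. Rearranging gives the first claim. Since $g(a^*)=0$, we have $-u_{a^*}=g(b)+\hat g_{a^*}\ge r/2+\hat g_{a^*}$. ∎

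The algorithms share two steps.

*Duel.* Draw a challenger $a$ from a distribution $\pi$ on $[K]$. With probability $1/2$, pull $b$ and set $\hat e=2(y-p_b)$. Otherwise pull $a$ and set $\hat e=2(p_a-y)$. Then $|\hat e|\le2$ and $\mathbb E[\hat e\mid p,a]=e_a$.

*Balancing.* Let $k_a(p)$ be computable coefficients that may depend on the forecast. To *balance* them is to draw $p$ so that, whatever $f$ is,
$$
\mathbb E\sum_a k_a(p)\,e_a\le 1/T. \tag{1}
$$
Lemma 18 does this with polynomially many evaluations of polynomially bounded coefficients.

**Algorithm 1 (Lifted regression).** The inputs are $\lambda\in[2,d+1]$ and a mode $\nu\in\{1,2\}$. Set
$$
\sigma=\frac1{4\sqrt\lambda},\quad Q=\max\{\lambda^2,(d+1)\lambda^{2-\nu}\},\quad J=\Big\lfloor\frac{\log T}{\log Q}\Big\rfloor,\quad \epsilon_j=\lambda^{-j},\quad \tau_{j,s}=\frac{\lambda^{\nu s-2j}}{2^{23}K\lambda^2}.
$$
For $1\le s\le j\le J$, keep a matrix $M_{j,s}$ indexed by the monomials of degree at most $s$. Initially $M_{j,s}=J^{-2}(1+B^2)^{-J}\,\mathrm{Id}$. In each round, a candidate forecast $p$ determines the following objects.

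1. For a scale $\gamma>0$, let
$$c_a=\sigma(\hat g_a+\sigma\gamma),\qquad v_a(w)=u_a(w)/c_a,\qquad F_\gamma(w)=\tfrac14\Big(1+\sum_a v_a(w)^2\Big).$$
2. Level $j$ uses the scales $\gamma_s=\lambda^{s-j}$ and the polynomials $\Omega_0=1$, $\Omega_s=\Omega_{s-1}F_{\gamma_s}$. For the pair $(j,s)$, take $c_a$ and $v_a$ at scale $\gamma_s$, and write $\Omega_{s-1}=\sum_i h_i^2$ with $\deg h_i<s$. Let the columns of $H$ be the coefficient vectors of the $h_i$, and let those of $H_a$ be the coefficient vectors of the $h_iv_a$. Factoring $\frac14(HH^\top+\sum_aH_aH_a^\top)$ gives the decomposition of $\Omega_s$.
3. Let $\ell_{j,s}=\epsilon_j\|M_{j,s}^{-1/2}H\|^2$ and $\omega_j=\min\{1,\min_s\tau_{j,s}/\ell_{j,s}\}$, with $\omega_0=1$. Let $j_t$ be the largest $j\le J$ with $\omega_j=1$. The pairs $(j,s)$ with $j\in\{j_t,j_t+1\}\cap[J]$ are *active*.
4. In mode 2, let $\pi$ be uniform. In mode 1, let $\pi_a=\epsilon_{j_t}/(K(\epsilon_{j_t}+\hat g_a))$ for $a\ne b$, and put the remaining mass on $b$.
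5. For an active pair and an arm $a$, let
$$\Phi=\frac5{c_a}\sqrt{\frac{\omega_j\epsilon_j}{\pi_a}}\,M_{j,s}^{-1/2}H,\qquad \Psi=\sqrt{\frac{\omega_j\epsilon_j}{\pi_a}}\,M_{j,s}^{-1/2}H_a .$$
Set $\zeta_a=\sum_{(j,s)\text{ active}}\frac{2\epsilon_{j-1}}{\tau_{j,s}}\langle\Phi,\Psi\rangle\,\mathbb 1[\|\Psi\|\le\frac14]$.

The algorithm balances $k_a=\pi_a(46\zeta_a+1-\nu/2)$, recommends $b$, and runs a duel. With challenger $a$, it updates every active pair by
$$
M_{j,s}\leftarrow M_{j,s}+\omega_j\epsilon_j\Big[HH^\top+\frac1{\pi_a}\Big(H_aH_a^\top-\frac{5\hat e}{c_a}\big(HH_a^\top+H_aH^\top\big)\Big)\Big]. \tag{2}
$$

**Algorithm 2 (Guessed subsequences).** Set
$$
\Gamma=\{2^{-i}:0\le i\le\lceil2\log_2T\rceil\},\qquad D=(d+1)\log\big(1+5(1+B^2)T\big),
$$
$$
\bar\rho=2^{13}K|\Gamma|^2\rho,\qquad m=\lceil D\bar\rho^{\,4}\rceil,\qquad \eta=1/(32K^2).
$$
A *rule* selects a set $I\subseteq[T]$. It decides whether $t\in I$ from the features and forecasts of rounds $1,\dots,t$. A *test* is a triple $(I,a,\gamma)$ consisting of a rule, an arm and a scale $\gamma\in\Gamma$. Each test defines
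$$
\mu_t=\frac{\gamma\,\mathbb 1[t\in I]}{\hat g_{t,a}+\gamma},\qquad \xi_t=\mu_t\,(x_{t,b_t}-x_{t,a},\ \hat g_{t,a}),\qquad V_t=\frac{\mathrm{Id}}{1+B^2}+\sum_{s\le t}\xi_s\xi_s^\top,
$$
and $h_t=(\xi_t^\top V_t^{-1}\xi_t)^{1/2}\le1$. For labels $Y\in\mathbb R^T$, its predictions are $\hat y_t(Y)=\xi_t^\top V_t^{-1}\sum_{s<t}Y_s\xi_s$.

The *children* of $I$ are the rules $\{t:|\psi_t|\ge\vartheta\}$, over all $a$ and all $\gamma,\vartheta\in\Gamma$, where either $\psi_t=h_t$ or
$$
\psi_t=\frac1m\sum_{i:\,t_i<t}\sigma_i\,\frac{\xi_t^\top V_t^{-1}\xi_{t_i}}{h_{t_i}}\qquad\text{for some }t_1,\dots,t_m\in[T],\ \sigma_i\in\{\pm1\}. \tag{3}
$$
We take $0/0=0$. By Cauchy–Schwarz, $|\psi_t|\le1$. Let $\mathcal T$ be the set of tests whose rule is at most $\log_2T$ generations below the rule $[T]$. Then $\log|\mathcal T|=O(m\log^2(KT))$.

Duels use the uniform $\pi$. Each test in $\mathcal T$ uses the labels $\hat Y_t=K\mu_t\hat e_t\,\mathbb 1[\text{the challenger is }a]$. Let $\bar y_t$ be $\hat y_t(\hat Y)$ clipped to $[-2K,2K]$, and give the test the weight
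$$W_t=\exp\Big(\eta\sum_{s\le t}(2\hat Y_s\bar y_s-\bar y_s^2)\Big).$$
In round $t$, the algorithm balances
$$k_a=\frac{\sum_{\text{tests with arm }a}2\eta\, W_{t-1}\,\bar y_t\,\mu_t}{\sum_{\text{all tests}}W_{t-1}},$$
recommends $b$, and runs a duel.

## 4 Main Results

We begin with the guarantee in polynomial time.

**Theorem 4.** Suppose Assumption 2 holds with $\rho\le1/(64\sqrt{K\lambda})$ for some $\lambda\in[2,d+1]$. Let $\beta=\log\lambda/\log(d+1)$. Algorithm 1 runs in time $\mathrm{poly}(d,K,T)$ and satisfies
$$
\bar R_T=\tilde O\big(K\lambda^4\,T^{1-\min\{1/2,\,\beta\}}\big)\ \text{ in mode 2},\qquad R_T=\tilde O\big(K\lambda^4\,T^{1/(1+\beta)}\big)\ \text{ in mode 1}.
$$

**Remark 5.** For $d\ge3$, the choice $\lambda=\sqrt{d+1}$ gives $\bar R_T=\tilde O(Kd^2\sqrt T)$ whenever $\rho\le(d+1)^{-1/4}/(64\sqrt K)$. If $\rho=d^{-\alpha}$ with $0<\alpha\le1/2$ and $K=d^{o(1)}$, we can take $\beta=2\alpha-o(1)$. The degree of the running time is an absolute constant.

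*Proof of Theorem 4.* Both bounds equal $\tilde O(K\lambda^4T^{1-\log\lambda/\log Q})$. This is trivial if $J=0$, so assume $J\ge1$. Define two potentials,
$$
P=\sum_{j,s}[w_*]_s^\top M_{j,s}[w_*]_s,\qquad U=\sum_{j,s}\frac{\epsilon_{j-1}}{\tau_{j,s}}\log\det M_{j,s}.
$$
Initially $P\le1$, and $P\ge0$ throughout by Lemma 12. Let $\Delta P$ and $\Delta U$ be the expected changes in one round, given the past, the adversary's choice and $p$.

In mode 1, the pulled arm has expected gap
$$r+\tfrac12\sum_a\pi_a(\hat g_a+e_a)\le r+\epsilon_{j_t}+\tfrac12\sum_a\pi_ae_a .$$
In mode 2, the regret of the round is $r$. By Lemmas 10 and 12, in either mode the regret of the round is at most
$$
23\epsilon_J+46\,\Delta U-\Delta P+\sum_a\pi_a(46\zeta_a+1-\nu/2)\,e_a .
$$
The last sum has expectation at most $1/T$ by (1). Summing over rounds and using Lemma 13 bounds the regret by $2+\tilde O(K\lambda^3T\lambda^{-J})$. Finally, $\lambda^{-J}\le\lambda T^{-\log\lambda/\log Q}$.

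Every matrix has at most $(d+1)^J\le T$ rows, and the coefficients $k_a$ are polynomially bounded by Lemma 12. This gives the running time. ∎

More time buys back the optimal rate at every level of misspecification.

**Theorem 6.** Under Assumption 2, for every $\rho\in(0,1)$ there is an algorithm with $\bar R_T=\tilde O(\sqrt{K^3dT})$ and running time $\exp(\tilde O(1+K^4d\rho^4))$.

**Remark 7.** For fixed $K$, the simple regret $\tilde O(\sqrt{d/T})$ is that of the realizable problem. The running time passes from quasi-polynomial at $\rho=d^{-1/4}$ to that of exhaustive search at constant $\rho$.

*Proof of Theorem 6.* First suppose $\bar\rho>1$, so that $d=\tilde O(K^4d\rho^4)$. Take a $(1-\rho)/T$-net of the ball of radius $B$, which has size $\exp(\tilde O(d))$. The greedy arm of the net point closest to $w_*$ has linear gap at most $2(1-\rho)/T$, hence true gap at most $2/T$. EXP4 has expected regret $O(\sqrt{KT\log n})$ against each of $n$ policies (Auer et al., 2002). Run it on these greedy policies and recommend the arm it pulls.

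Now suppose $\bar\rho\le1$ and run Algorithm 2. Its running time is $|\mathcal T|\,\mathrm{poly}(d,K,T)$, as required. Work on the event of Lemma 14, whose complement contributes at most 1 to $\bar R_T$. Write $r_t=r_t(b_t)$ and
$$Z(I)=|I|^{-1/2}\sum_{t\in I}r_t,\qquad Z(\emptyset)=0 .$$
We must show $Z([T])^2=\tilde O(K^3d)$, so we may assume $Z([T])^2\ge D+2$.

Starting from $[T]$, move to a child whenever this more than doubles $Z$. Since $Z\le\sqrt T$, the walk stops within $\log_2T$ steps. It ends at a rule $I$ with $Z:=Z(I)\ge Z([T])$, all of whose children have value at most $2Z$.

Let $\bar r=Z/\sqrt{|I|}\ge T^{-1/2}$ be the mean regret on $I$. Rounds with $r_t\ge\bar r/2$ carry at least half of the regret on $I$. Put $\delta=1/(2K|\Gamma|)$. By pigeonholing, there are an arm $a$, a scale $\gamma\in\Gamma$ with $\gamma\ge\bar r/4$, and a set $S\subseteq I$ such that
$$
a\text{ is optimal and }\gamma\le\hat g_{t,a}+r_t\le2\gamma\text{ on }S,\qquad \sum_{t\in S}r_t\ge\delta\,\bar r\,|I| .
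$$
For the test $(I,a,\gamma)$, let $v_t=\mu_tu_{t,a}(w_*)$ and $N^2=1+\sum_tv_t^2$. On $S$ we have $\hat g_{t,a}+r_t/2\ge(\hat g_{t,a}+\gamma)/2$, so Proposition 3 gives $|v_t|\ge\gamma/2\ge r_t/4$. Therefore
$$
N^2\ge\frac\gamma8\sum_{t\in S}r_t\ge\frac{\delta Z^2}{32},\qquad \sum_tr_t|v_t|\ge\frac{\delta\gamma}2\,Z\sqrt{|I|}. \tag{4}
$$
Lemma 15 gives $\sum_tr_t|v_t|\le\kappa ZN$ with $\kappa=10|\Gamma|/\bar\rho$. With (4), this yields $\gamma\sqrt{|I|}\le2\kappa N/\delta$ and $Z\le6N/\delta$. Substituting into Lemma 14,
$$
N^2\le C_0+112\,\frac{\rho\kappa}{\delta}N^2=C_0+\frac{2240}{2^{13}}N^2\le C_0+\frac{N^2}2 .
$$
Hence $Z^2\le64C_0/\delta=\tilde O(K^3d)$ by (4). ∎

For the lower bound, rounds are i.i.d. A statistical query is a $[0,1]$-valued function of the features and the *whole* reward vector. If its mean is $z$, the oracle $\mathrm{VSTAT}(T)$ may return any value within $\max\{1/T,\sqrt{z(1-z)/T}\}$ of $z$. This is the accuracy that $T$ samples provide (Feldman et al., 2017).

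**Theorem 8.** Fix $\alpha\in(0,1/4)$, $\theta\in(0,1-4\alpha)$ and an integer $k\ge1$. There is $c>0$ such that the following holds for all large $d$, with
$$\rho=d^{-\alpha},\qquad T=\lfloor c\,d^{k(1-\theta)/2}\rfloor .$$
Consider any learner that makes at most $\exp(d^\theta/10)$ queries to $\mathrm{VSTAT}(T)$. For some valid oracle and some two-armed $\rho$-GAM instance in dimension $d+2$ with $B=d$, its simple regret is at least
$$c\rho^k=\Omega\big(T^{-2\alpha/(1-\theta)}\big).$$

**Remark 9.** Since $k$ is arbitrary, a $\mathrm{poly}(d)$ factor cannot make up for a better exponent of $T$. Letting $\theta\to0$ matches the exponent $2\alpha$ of Theorem 4. For every $\theta<1-4\alpha$, the exponent $2\alpha/(1-\theta)$ is below $1/2$, which matches the running time of Theorem 6. We do not claim that our algorithms are statistical query algorithms. Section 4.4 also proves the corresponding bound for low-degree polynomials, the usual model for spectral methods.

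*Proof of Theorem 8.* Lemma 16 builds instances from laws $\mathcal D_v$ of a pair $(X,Y)$, indexed by unit vectors $v$, together with a reference law $\mathcal D_0$. Let $\delta=\exp(-d^\theta/8)$. For small $c$, Lemma 17 says that the average of $\mathcal D_v$ over any set of directions of measure at least $\delta$ has $\chi^2$-divergence at most $1/(4T)$ from $\mathcal D_0$.

Consider a query $\phi$ with means $z_0$ under $\mathcal D_0$ and $z_v$ under $\mathcal D_v$. Say that $\phi$ *exposes* $v$ if $z_0$ is not a valid answer under $\mathcal D_v$. In that case
$$\mathrm{Var}_0\,\phi\le z_0(1-z_0)\le z_v(1-z_v)+|z_v-z_0|<2T(z_v-z_0)^2 .$$
Suppose the exposed directions with one sign of $z_v-z_0$ had measure at least $\delta$. Their average law would shift the mean of $\phi$ by more than $\sqrt{\mathrm{Var}_0\phi/(2T)}$. Cauchy–Schwarz bounds this shift by $\sqrt{\mathrm{Var}_0\phi/(4T)}$, a contradiction. So each query exposes a set of measure at most $2\delta$.

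Let the oracle answer $z_0$ whenever that is valid. Fix the learner's randomness and run it on the answers $z_0$. Let $\pi(X)$ be the probability that its policy takes the risky arm of Lemma 16, with $\pi(X)=0$ if that arm is absent. The value of the policy is the mean of $(1+\pi(X)Y)/2$, which we treat as one more query. Under $\mathcal D_0$ this mean is at most $1/2$.

At least half of all $v$ are exposed by none of these queries. For such $v$, the learner outputs this policy, and its value is at most $1/2+T^{-1/2}$. The optimal value is at least $1/2+\varepsilon/8$ with $\varepsilon=\Theta(\rho^k)$. Since $(1-\theta)/4>\alpha$, we have $T^{-1/2}=o(\varepsilon)$. Averaging over $v$ and the learner's randomness gives simple regret at least $\varepsilon/32$. ∎

### 4.1 Regret Analysis

We show that $P$ pays for the regret of Algorithm 1. In this subsection all polynomials are evaluated at $w_*$, and $G_\gamma=2\sum_av_ae_a/c_a$.

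**Lemma 10 (Instantaneous regret).** In every round, $r\le22\epsilon_{j_t}-\Delta P$.

*Proof.* Fix a level $j$. Let $\Sigma=\sum_{s=1}^j\Omega_s$ and $z_s=r/\gamma_s$ for $0\le s\le j$. Since $z_j=r\le1$, there is a least $i$ with $z_i\le1$. By Lemma 11(a), $F_{\gamma_s}\ge4\lambda$ for $1\le s<i$, and $F_{\gamma_i}\ge4\lambda z_i$ if $i\ge1$. Hence
$$\Omega_i\ge(4\lambda)^{i-s}z_i\,\Omega_s=4^{i-s}z_s\,\Omega_s\qquad(0\le s<i).$$
This has two consequences, both of which are trivial when $i=0$:
$$r/\epsilon_j=z_0\le1+\Sigma,\qquad \sum_{1\le s<i}2z_s\Omega_s\le\Sigma .$$
Multiply Lemma 11(b) at scale $\gamma_s$ by $\Omega_{s-1}$ and sum over $s$:
$$\sum_{s=1}^j\Omega_{s-1}G_{\gamma_s}\ge4\Sigma-2(1+\Sigma)-\Sigma=\Sigma-2 .$$
The update (2) adds $\omega_j\epsilon_j\Omega_{s-1}[1+(v_a^2-10v_a\hat e/c_a)/\pi_a]$ to $P$. Its expectation is $\omega_j\epsilon_j(4\Omega_s-5\Omega_{s-1}G_{\gamma_s})$. So level $j$ contributes at most
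$$\omega_j\epsilon_j(10-\Sigma)\le\omega_j(11\epsilon_j-r)$$
to $\Delta P$. The last bound also holds for level $0$, which contributes nothing. Add the contributions of level $j_t$, whose weight is 1, and of level $j_t+1$ if it exists. ∎

The proof used the following estimate for a single scale.

**Lemma 11.** Let $z=r/\gamma$.

(a) If $z>1/\lambda$, then $F_\gamma\ge4\lambda\min\{1,z\}$.

(b) $G_\gamma\ge4F_\gamma-2-2zF_\gamma\,\mathbb 1[z>1]$.

*Proof.* Let $V^2=\sum_av_a^2=4F_\gamma-1$. By Proposition 3,
$$V\ge\frac{\hat g_{a^*}+r/2}{\sigma(\hat g_{a^*}+\sigma\gamma)}\ge\min\Big\{\frac1\sigma,\frac z{2\sigma^2}\Big\}=\min\{4\sqrt\lambda,\,8\lambda z\}.$$
This proves (a), and it also gives $z/\sigma\le V\max\{1,z\}$.

Proposition 3 further gives $|e_a/c_a-v_a|\le2\rho(1/\sigma+2z/\sigma^2+|v_a|)$. Since $\rho\sqrt K\le\sigma/16$, the vector of these differences has norm at most $\frac18+\frac V4\max\{1,z\}+\frac V8$. By Cauchy–Schwarz and $V\le1+V^2$,
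$$G_\gamma\ge2V^2-\frac V4-\frac{V^2}2\max\{1,z\}-\frac{V^2}4\ge V^2-1-\frac{zV^2}2\,\mathbb 1[z>1].$$
This proves (b). ∎

### 4.2 Confidence Analysis

Next we show that the matrices stay positive definite and that coarse levels are rarely used.

**Lemma 12.** Every $M_{j,s}$ remains positive definite, $|\zeta_a|\le\mathrm{poly}(d,K,T)$, and
$$\epsilon_{j_t}\le\epsilon_J+2\,\Delta U+2\sum_a\pi_a\zeta_ae_a .$$

*Proof.* For an active pair,
$$\pi_a(\hat g_a+\gamma_s)^2\ge\lambda^{\nu s-2j}/K .$$
In mode 2 this is immediate. In mode 1 it follows from $\pi_a\ge\epsilon_j/(K(\epsilon_j+\hat g_a))$ and $\gamma_s\ge\epsilon_j$. Also $c_a\ge(\hat g_a+\gamma_s)/(16\lambda)$ and $\omega_j\ell_{j,s}\le\tau_{j,s}\le1/256$. Hence
$$\|\Phi\|^2=\frac{25\,\omega_j\ell_{j,s}}{\pi_ac_a^2}\le\frac{25\cdot256}{2^{23}}\le\frac1{32^2}.$$
This gives $|\zeta_a|\le\sum_{j,s}\epsilon_{j-1}/\tau_{j,s}$, which is polynomially bounded.

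After multiplying on both sides by $M_{j,s}^{-1/2}$, the updated matrix becomes
$$\mathrm{Id}+R+\Psi\Psi^\top-\hat e\,(\Phi\Psi^\top+\Psi\Phi^\top),\qquad R\succeq0,\quad \operatorname{tr}R=\omega_j\ell_{j,s}.$$
Apply Lemma 19 with $\hat e\Phi$ in place of $\Phi$. The matrix is positive definite, and $U$ grows by at least
$$\sum_{(j,s)\text{ active}}\frac{\epsilon_{j-1}}{\tau_{j,s}}\cdot\frac{\omega_j\ell_{j,s}}2-\zeta_a\hat e .$$
If $j_t<J$, then level $j=j_t+1$ has $\omega_j<1$, so $\omega_j\ell_{j,s}=\tau_{j,s}$ for some $s$. The sum is then at least $\epsilon_{j_t}/2$. If $j_t=J$, the sum is nonnegative. Take expectations over the duel. ∎

**Lemma 13.** The total increase of $U$ is $\tilde O(K\lambda^3T\lambda^{-J})$.

*Proof.* The coefficients of each $v_a$ have $\ell_1$-norm at most $C_v=48\sqrt d\,\lambda^{J+1}$. Multiplication by $v_a$ therefore increases the Euclidean norm of a coefficient vector by a factor of at most $C_v$. By induction, $\|H\|^2$ and $\|H_a\|^2$ are at most $(KC_v^2)^J$.

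We have $\lambda^J\le T$, and both $1/\pi_a$ and $1/c_a$ are polynomially bounded. So the logarithm of each eigenvalue of $M_{j,s}$ exceeds its initial value by at most $O(J\log(dKBT))=\tilde O(1)$. There are at most $J^2$ pairs, and each satisfies
$$\frac{\epsilon_{j-1}}{\tau_{j,s}}(d+1)^s=2^{23}K\lambda^{3+j}\Big(\frac{d+1}{\lambda^\nu}\Big)^s\le2^{23}K\lambda^{3+J}\Big(\frac Q{\lambda^2}\Big)^J\le2^{23}K\lambda^{3-J}T.\qquad∎$$

### 4.3 Subsequence Analysis

This subsection concerns Algorithm 2 with $\bar\rho\le1$. For each test, write
$$v_t=\mu_tu_{t,a}(w_*)=\langle(w_*,-1),\xi_t\rangle,\qquad N^2=1+\sum_tv_t^2 .$$

**Lemma 14 (Calibration).** With probability at least $1-1/T$, every test in $\mathcal T$ satisfies
$$N^2\le C_0+8\rho\gamma\sqrt{|I|}\,N+16\rho\sum_tr_t|v_t|,\qquad\text{where } C_0=\tilde O(K^2d).$$

*Proof.* For $|Y|\le2K$, the function $y\mapsto\exp(\eta(2Yy-y^2))$ is concave on $[-2K,2K]$. It is therefore at most its tangent $1+2\eta Yy$ there. The label $\hat Y_t$ has conditional mean $\mu_te_{t,a}$. By (1), the expected total weight grows by a factor of at most $1+1/T$ per round.

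Let $L=\eta^{-1}\log(6T|\mathcal T|)$. Clipping $y$ can only increase $2Yy-y^2$. By Markov's inequality, with probability at least $1-1/(2T)$, all tests satisfy
$$\sum_t\big(2\hat Y_t\,\hat y_t(\hat Y)-\hat y_t(\hat Y)^2\big)\le L .$$
Lemma 20 then gives
$$2\sum_t\hat Y_tv_t-N^2\le\Big(\sum_t\hat Y_tv_t\Big)^2\Big/N^2\le L+4K^2D .$$

By Hoeffding's lemma, the exponential of $\eta\sum_t\big(2(\mu_te_{t,a}-\hat Y_t)v_t-v_t^2/4\big)$ is a supermartingale. So with probability at least $1-1/(2T)$, this sum is at most $L$ for all tests. Adding the two bounds,
$$2\sum_t\mu_te_{t,a}v_t\le\tfrac54N^2+2L+4K^2D .$$

Proposition 3 gives $|\mu_te_{t,a}-v_t|\le2\rho(\gamma+2r_t+|v_t|)$. Since $\rho\le1/16$ and $v_t=0$ outside $I$, the left side above is at least
$$\tfrac74(N^2-1)-4\rho\gamma\sqrt{|I|}\,N-8\rho\sum_tr_t|v_t| .$$
The claim follows with $C_0=4+4L+8K^2D$. This is $\tilde O(K^2d)$ because $m\le D+1$. ∎

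**Lemma 15 (Fourth-root inequality).** Let $Z=Z(I)\ge\sqrt{D+2}$, and suppose every child $I'$ of $I$ has $Z(I')\le2Z$. Then every test $(I,a,\gamma)$ satisfies
$$\sum_tr_t|v_t|\le4|\Gamma|\Big(2+4\sqrt{D/m}\Big)^{1/2}ZN\le\frac{10|\Gamma|}{\bar\rho}\,ZN .$$

*Proof.* Let $L=4|\Gamma|Z$, and let $\psi$ be $h$ or any sequence of the form (3). We have
$$|\psi_t|\le T^{-2}+\sum_{\vartheta\in\Gamma}2\vartheta\,\mathbb 1[|\psi_t|\ge\vartheta].$$
Each of these level sets is a child of $I$ and has at most $\|\psi\|^2/\vartheta^2$ elements. Hence
$$\sum_tr_t|\psi_t|\le1/T+L\|\psi\| . \tag{5}$$
Take $\psi=h$ and use $\|h\|^2\le D$ from Lemma 20. This gives
$$\Lambda:=\sum_tr_th_t\le\min\{T,\,2L\sqrt D\}.$$
If $\Lambda=0$, then $r_tv_t=0$ for all $t$ and we are done.

Otherwise let $Y_t=r_t\operatorname{sign}(v_t)$, with $\operatorname{sign}(0)=1$, and write $\hat y=\hat y(Y)$. Keep the realized trajectory fixed. Draw $t_1,\dots,t_m$ independently with probabilities $r_th_t/\Lambda$, and set $\sigma_i=\operatorname{sign}(v_{t_i})$. The resulting sequence (3) has mean $\hat y/\Lambda$. By Lemma 20, it is an average of $m$ independent vectors of norm at most 1. So
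$$\mathbb E\|\psi\|\le\|\hat y\|/\Lambda+m^{-1/2}.$$
Applying (5),
$$\langle Y,\hat y\rangle=\Lambda\,\mathbb E\langle Y,\psi\rangle\le1+L\|\hat y\|+2L^2\sqrt{D/m}.$$
Finally, Lemma 20 and $|Y_t|\le1$ give
$$\frac{(\sum_tr_t|v_t|)^2}{N^2}\le2\langle Y,\hat y\rangle-\|\hat y\|^2+D\le D+2+L^2+4L^2\sqrt{D/m}.$$
Now use $D+2\le L^2$, $\sqrt{D/m}\le\bar\rho^{-2}$ and $\bar\rho\le1$. ∎

### 4.4 Lower Bound Analysis

Let $\varphi$ be the standard normal density. Constants $C$ depend only on $k$, and $d$ is large. Under $\mathcal D_0$, the vector $X$ is standard Gaussian in $\mathbb R^d$, and $Y\in\{\pm1\}$ is independent of $X$ with $\Pr(Y=y)=(2-y)/4$.

**Lemma 16 (Hard instances).** There are constants $L\ge1$ and $c_0>0$ with the following property. Let $\tau=20L/\rho$ and $\varepsilon=c_0\rho^k$. There is a bounded density $\nu_y(z)$ on $\{\pm1\}\times\mathbb R$ such that:

(a) It is supported on $z\in[-L,L]\cup[\tau,\tau+1]$, and the second interval has mass $\varepsilon$.

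(b) For each $y$, the moments of $\nu_y$ of order less than $k$ equal those of $\frac{2-y}4\varphi$.

(c) Let $\mathcal D_v$ be the law under which $(Y,v^\top X)\sim\nu$ and the part of $X$ orthogonal to $v$ is an independent standard Gaussian. One map, which does not depend on $v$, turns each $\mathcal D_v$ into a two-armed $\rho$-GAM instance with optimal value at least $1/2+\varepsilon/8$.

*Proof.* For a measure $\mu$, let $\Pi\mu$ be the polynomial density of degree less than $k$ on $[-1,1]$ that has the same moments of order less than $k$. The Gram matrix of the monomials is invertible, so $\Pi\mu$ exists and
$$|\Pi\mu|\le C\max_{j<k}\Big|\int z^j\,d\mu\Big| .$$
Choose $L$ so large that $\psi=\varphi\mathbb 1_{[-L,L]}+\Pi(\varphi\mathbb 1_{|z|>L})$ is at least $\varphi/2$ on $[-L,L]$. Define
$$q(z)=\frac z\tau-\frac12,\qquad \mu_y=\varepsilon\,\frac{1+yq}2\,\mathbb 1_{[\tau,\tau+1]},\qquad \nu_y=\frac{2-y}4\,\psi+\mu_y-\Pi\mu_y .$$
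We have $|\Pi\mu_y|\le C\varepsilon(\tau+1)^{k-1}\le Cc_0\rho$. Choose $c_0$ so that $|\Pi\mu_y|\le\rho\psi/100$. Then $\nu\ge0$, and (a) and (b) hold.

Let $h(z)=\mathbb E[Y\mid v^\top X=z]$. On $[\tau,\tau+1]$ we have $h=q\ge1/2$. On $[-L,L]$, both $h$ and $q$ are within $\rho/20$ of $-1/2$. So there $h<0$ and $|q-h|\le\rho|h|$.

The *safe* arm has feature $(1,0,0)/2$ and reward $1/2$. The *risky* arm has feature $(1,1,X/d)/2$ and reward $(1+Y)/2$. If $\|X\|>d$, offer two copies of the safe arm instead. The parameter $w_*=(1,-1/2,dv/\tau)$ has norm at most $d$. It predicts $1/2$ for the safe arm and $(1+q(v^\top X))/2$ for the risky arm, so the instance is $\rho$-GAM. With probability at least $\varepsilon/2$, the risky arm is offered and has mean at least $3/4$. ∎

**Lemma 17 (Correlation bound).** Let $t_0=d^{-(1-\theta)/2}$. The average of $\mathcal D_v$ over any set of directions of measure at least $\exp(-d^\theta/8)$ has $\chi^2$-divergence at most $Ct_0^k$ from $\mathcal D_0$.

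*Proof.* Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and let $\mathcal L_v=d\mathcal D_v/d\mathcal D_0$. By Lemma 16(b),
$$\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=1+\chi(v^\top v'),\qquad \chi(t)=\sum_{j\ge k}t^j\sum_y\frac4{2-y}\Big(\int\mathsf h_j\,\nu_y\Big)^2 .$$
Cauchy–Schwarz gives
$$\Big(\int\mathsf h_j\nu_y\Big)^2\le2\int_{-L}^L\mathsf h_j^2\,\nu_y+2\varepsilon\int_\tau^{\tau+1}\mathsf h_j^2\,\nu_y .$$
Mehler's formula states that $\sum_j\mathsf h_j(z)^2t^j=(1-t^2)^{-1/2}e^{tz^2/(1+t)}$ for $0\le t<1$. With $t_1=(\tau+1)^{-2}$, it follows that
$$\chi(t)\le C(1-t^2)^{-1/2}e^{t/t_1}\qquad(0\le t<1).$$
For $0\le t\le t_1$ and $j\ge k$, use $t^j\le(2t)^k2^{-j}$ in the first integral and $t^j\le(t/t_1)^kt_1^j$ in the second. This gives
$$\chi(t)\le Ct^k+C\varepsilon^2(t/t_1)^k\le Ct^k\qquad(0\le t\le t_1). \tag{6}$$
Since $\theta<1-4\alpha$, we have $t_0\le t_1$.

For independent uniform $v,v'$, the density of $t=v^\top v'$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. When $|t|>t_0$, we have $|t|/t_1\le t^2/t_0^2=t^2d^{1-\theta}$. Therefore
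$$\mathbb E\big[\chi(|t|)\,\mathbb 1[|t|>t_0]\big]\le C\sqrt d\,\exp\Big(-t_0^2\big(\tfrac{d-4}2-d^{1-\theta}\big)\Big)\le e^{-d^\theta/3}.$$
The divergence equals the mean of $\chi(v^\top v')$ over pairs from the given set. It is thus at most $Ct_0^k+e^{d^\theta/4}e^{-d^\theta/3}\le Ct_0^k$. ∎

The same computation gives the low-degree bound, in the sense of Kunisky et al. (2019). Take the likelihood ratio of $T$ samples, averaged over $v$, and project it onto polynomials of degree at most $d^\theta$ in $X_1,\dots,X_T$, with arbitrary dependence on the labels. The squared norm of this projection is the expectation of the series $(1+\chi(t))^T$ truncated at degree $d^\theta$. The coefficients of this series are nonnegative, and $0\le\mathbb E\,t^j\le(j/d)^{j/2}\le t_0^j$ for $1\le j\le d^\theta$.

By (6), the squared norm is at most $(1+\chi(t_0))^T=O(1)$. So these polynomials cannot strongly separate $\mathcal D_0$ from a random $\mathcal D_v$. A policy with suboptimality at most $\varepsilon/16$ would distinguish them using $o(T)$ further samples.

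## 5 Technical Lemmas

**Lemma 18 (Balancing; Foster and Hart, 2021; Farina and Perdomo, 2026).** If $\sum_a|k_a(p)|\le G$ for all $p$, then (1) can be achieved with $n=\lceil4KG^2T^2\rceil$ evaluations of the coefficients. No continuity is needed.

*Proof.* Let $S(p)=\sum_ak_a(p)(\mathbf 1_b-\mathbf 1_a)$, where $\mathbf 1_a$ is a coordinate vector. Then $\|S\|\le2G$ and $\sum_ak_ae_a=\langle S(p),f-p\rangle$. Starting anywhere in $[0,1]^K$, let $p^{i+1}$ be the projection of $p^i+\eta S(p^i)$ onto this cube. For every $f\in[0,1]^K$,
$$2\eta\langle S(p^i),f-p^i\rangle\le\|p^i-f\|^2-\|p^{i+1}-f\|^2+4\eta^2G^2 .$$
With $\eta=\sqrt{K/n}/(2G)$, the average of $\langle S(p^i),f-p^i\rangle$ over $n$ iterates is at most $2G\sqrt{K/n}\le1/T$. Draw $p$ uniformly from these iterates. ∎

**Lemma 19 (Determinant step).** Let $\|\Phi\|\le1/16$, $R\succeq0$ and $\ell=\operatorname{tr}R\le1/256$. For any $\Psi$ of the same shape as $\Phi$, put $X=R+\Psi\Psi^\top-\Phi\Psi^\top-\Psi\Phi^\top$. Then $\mathrm{Id}+X\succ0$ and
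$$\log\det(\mathrm{Id}+X)\ge\ell/2-2\langle\Phi,\Psi\rangle\,\mathbb 1[\|\Psi\|\le1/4].$$

*Proof.* With $Z=\Psi-\Phi$, we have $\mathrm{Id}+X\succeq\mathrm{Id}-\Phi\Phi^\top+ZZ^\top\succ0$.

If $\|\Psi\|>1/4$, then $\|Z\|\ge3/16$, and the matrix determinant lemma gives
$$\det(\mathrm{Id}+X)\ge(1-\|\Phi\|^2)(1+\|Z\|^2)\ge\tfrac{255}{256}\cdot\tfrac{265}{256}\ge e^{\ell}.$$
Otherwise $\|X\|\le\ell+\frac38\|\Psi\|\le\frac12$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\det(\mathrm{Id}+X)\ge\ell+\|\Psi\|^2-2\langle\Phi,\Psi\rangle-2\ell^2-\tfrac9{32}\|\Psi\|^2\ge\ell/2-2\langle\Phi,\Psi\rangle.\qquad∎$$

**Lemma 20 (Online ridge regression; Vovk, 2001; Azoury and Warmuth, 2001).** For every test and all labels $Y$,
$$\frac{(\sum_tY_tv_t)^2}{N^2}\le\sum_t\big(2Y_t\hat y_t(Y)-\hat y_t(Y)^2+Y_t^2h_t^2\big).$$
Moreover, $\sum_th_t^2\le D$, and $\sum_{t>s}(\xi_t^\top V_t^{-1}\xi_s)^2\le h_s^2$ for every $s$.

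*Proof.* The Sherman–Morrison formula gives $V_{t-1}^{-1}-V_t^{-1}\succeq V_t^{-1}\xi_t\xi_t^\top V_t^{-1}$. Telescoping proves the last claim. For $z_t=\sum_{s\le t}Y_s\xi_s$, the same inequality gives
$$z_t^\top V_t^{-1}z_t-z_{t-1}^\top V_{t-1}^{-1}z_{t-1}\le2Y_t\hat y_t(Y)-\hat y_t(Y)^2+Y_t^2h_t^2 .$$
Sum over $t$. By Cauchy–Schwarz, $(\sum_tY_tv_t)^2=\langle(w_*,-1),z_T\rangle^2\le N^2\,z_T^\top V_T^{-1}z_T$, which proves the first claim. Finally, $h_t^2\le-\log(1-h_t^2)=\log(\det V_t/\det V_{t-1})$ and $\|\xi_t\|^2\le5$, so $\sum_th_t^2\le D$. ∎

## 6 Conclusion

With a fixed number of arms, gap-adjusted misspecification costs computation rather than information, and for policy learning the cost is governed by $d\rho^4$. While this quantity is bounded by a small constant, the square-root rate is available in polynomial time. Beyond that point, one can spend time $\exp(\tilde O(d\rho^4))$ to keep the rate, or stay in polynomial time and accept the exponent $2\log(1/\rho)/\log d$. Statistical query and low-degree methods cannot improve either exponent.

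Three questions remain open. The first is the exact exponent for cumulative bandit regret, and in particular whether $\sqrt T$ is attainable efficiently between $d^{-1/2}$ and $d^{-1/4}$. The second is whether Theorem 8 is tight at intermediate running times. The third is how the threshold moves when $K$ grows polynomially in $d$.
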